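# A randomized active set SQP-filter method with optimal gradient complexity for the SQP stopping test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active set SQP methods aim to save constraint gradients, and we determine how large the saving can be. We present a randomized active set SQP method for inequality constrained optimization, with a monotone filter test and an arbitrary starting point. Assume bounded Lipschitz gradients, bounded and uniformly positive definite model matrices, and a bounded objective decrease. Then, almost surely, every accumulation point satisfying the extended Mangasarian–Fromovitz condition is a KKT point. Under a uniform version of that condition, the method finds, with probability at least $3/4$, a point whose SQP step has norm at most $\varepsilon$ after $O(\varepsilon^{-2}\min\{M^{2/3},\varepsilon^{-2}\})$ calls. Here $M$ bounds the number of constraints that are nearly active at any one point, and a call returns either one gradient or all function values. For this stopping test and $M\ge3$, the order is optimal in high dimension among randomized methods whose number of calls and query radius are bounded independently of the dimension.

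*Key words:* nonlinear programming, active set, filter method, sequential quadratic programming, oracle complexity.

## 1. Introduction

We study the problem
$$(P)\qquad \min\ f(x)\quad\text{s.t.}\quad c_i(x)\ge0,\ \ i=1,\dots,m,$$
where $x\in\mathbb R^n$ and the functions have Lipschitz continuous gradients. Sequential quadratic programming (SQP) is built on the subproblem
$$\min_d\ \nabla f(x)^Td+\tfrac12d^TBd\quad\text{s.t.}\quad c_i(x)+\nabla c_i(x)^Td\ge0,\ \ i=1,\dots,m.\tag{1}$$
Let $d(x)$ be its solution for $B$ equal to the identity, with $\|d(x)\|=\infty$ if (1) is inconsistent. The usual stopping test is
$$\|d(x)\|\le\varepsilon.\tag{2}$$
When the multipliers are bounded, (2) implies that at $x+d(x)$ the Lagrangian gradient is $O(\varepsilon)$, while infeasibility and complementarity errors are $O(\varepsilon^2)$.

Forming (1) takes $m$ constraint gradients. Working set methods, such as those of Zhou and Tits [22], Liu [13] and Schittkowski [18], therefore linearize only some of the constraints. Su, Yuan and An [19] combined Liu's subproblem with the filter of Fletcher and Leyffer [6]. Their main result, Theorem 4.5, asserts that every accumulation point is a Karush–Kuhn–Tucker (KKT) point. It assumes $C^2$ data, bounded sample points and a constraint qualification for all $\epsilon$-active constraints, and it gives no bound on the work. Stationarity of all accumulation points is also known for slanting filters [8].

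The algorithm of [19] needs a change before its theorem can be strengthened. Take $f(x)=x^2$, $c_1(x)=x+10$, $B_k\equiv1$ and the starting point $1$. Each full step gives a feasible point and so passes test (5) of [19]. The iterates then alternate between the non-KKT points $\pm1$, although all the assumptions hold.

Two kinds of work bounds are known for (2) and for closely related criteria. Methods that linearize all constraints take $O(\varepsilon^{-2})$ iterations under regularity conditions [4, 11], hence $O(m\varepsilon^{-2})$ gradients. Switching subgradient methods take $O(\varepsilon^{-4})$ gradients for every $m$ [7, 14], and Li and Pan [12] proved that this order is optimal for general weakly convex minimization.

Let $M\le m$ bound the number of constraints that are nearly active at any one point. A *gradient call* returns one of $\nabla f(x),\nabla c_1(x),\dots,\nabla c_m(x)$, and a *value call* returns the vector $(f(x),c(x))$. Under the assumptions of Section 4 we prove the following for a new algorithm, which needs no knowledge of $\varepsilon$, $M$ or any problem constant.

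* Almost surely, every accumulation point satisfying the extended Mangasarian–Fromovitz condition is a KKT point (Theorem 4.4).
* Under a uniform form of that condition, a point satisfying (2) is found with probability at least $3/4$ in
$$O\big(\varepsilon^{-2}\min\{M^{2/3},\varepsilon^{-2}\}\big)\tag{3}$$
calls of both kinds (Theorem 4.6).
* For $M\ge3$ and high dimension, no randomized method can lower the order (3), even if only gradient calls are charged. This assumes that the number of calls and the query radius are bounded independently of $n$ (Theorem 5.4).

For instance, if $M=m=\varepsilon^{-2}$, both earlier bounds are $\varepsilon^{-4}$, whereas (3) is $\varepsilon^{-10/3}$. We count evaluations only, not the work of solving quadratic programs, and we claim no superlinear rate. The lower bound concerns test (2), not criteria with a looser complementarity tolerance.

Several ingredients are borrowed. The merit model is the phase I–phase II improvement function [16], which was combined with a filter in [9]. Correcting an outdated Jacobian through a gradient term is the idea of adjoint-based SQP [3]. Sampling a function according to its dual weight is used in convex minimax optimization [2], and our averaging weights follow [10].

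The balance that produces the exponent $2/3$ is that of nonconvex variance reduction [17]. Variance-reduced prox-linear methods [20, 21] are the closest relatives of our algorithm, but they sample whole Jacobians from an average of mappings, not rows of one Jacobian. For minimizing an average of smooth functions, the exponent $2/3$ can be lowered to $1/2$ [5]. Theorem 5.4 shows that this is impossible here.

Section 2 describes the filter test and Section 3 the algorithm. Section 4 proves convergence and the bound (3). Section 5 constructs the worst-case examples.

## 2. The filter test

As in [19], we compare points through
$$h(x)=\max\{0,-c_1(x),\dots,-c_m(x)\},\qquad p(x)=f(x)+\sigma h(x).$$
The constant $\sigma>0$ is arbitrary and is never updated. We call $y$ *acceptable to $x$ with margin $D>0$* if
$$h(y)\le h(x)-D,\qquad\text{or}\qquad h(y)=0\ \text{ and }\ p(y)\le p(x)-D.\tag{4}$$
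Unlike the usual filter rule, (4) never lets $h$ increase. In a sequence of accepted points, no pair $(h,p)$ is dominated by an earlier one, so only the newest filter entry has to be stored.

At an iterate $x_k$, put
$$g_0(y)=f(y)-p(x_k),\qquad g_i(y)=-c_i(y)-h(x_k)\quad(1\le i\le m).$$
Then $\max_ig_i(x_k)=0$, and the gradients $\nabla g_i$ do not depend on $k$.

**Lemma 2.1.** *If $g_i(y)\le-D<0$ for $i=0,\dots,m$, then $y$ is acceptable to $x_k$ with margin $D$.*

*Proof.* We have $h(y)\le\max\{0,h(x_k)-D\}$. If $h(x_k)\ge D$, the first alternative in (4) holds. Otherwise $h(y)=0$ and $p(y)=f(y)\le p(x_k)-D$. ∎

## 3. A randomized active set SQP-filter algorithm

For $\nu>0$, define the nearly active set
$$I(x,\nu)=\{i\in\{1,\dots,m\}:\ c_i(x)+h(x)\le\nu\}.$$
Iteration $k$ uses a working set $I\supset\{0\}\cup I(x_k,\nu)$ and a symmetric positive definite matrix $B_k$. Write $\|d\|_k^2=d^TB_kd$ and
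$$\ell_i(d)=g_i(x_k)+\nabla g_i(x_k)^Td,\qquad \ell(d)=\max_{i\in I}\ell_i(d),$$
$$q_k(d)=\ell(d)+\tfrac12\|d\|_k^2,\qquad\theta_k=-\min_d q_k(d).$$
Since $q_k(0)=0$, we have $\theta_k\ge0$.

The algorithm minimizes $q_k$ approximately without forming it. It replaces $\nabla g_i(x_k)$ by stored vectors $J_i$, and it replaces $\ell_i(u)$ by
$$\tilde\ell_i(u)=g_i(x_k)+\frac{g_i(x_k+\tau u)-g_i(x_k)}{\tau},\qquad\tau=\frac1{k^3(1+\|u\|^2)}.$$
One value call gives $\tilde\ell_i(u)$ for all $i$. Iterations are grouped into *cycles*, during which $I$ and the $J_i$ stay fixed.

**Algorithm B**

**Step 0.** Choose $x_1\in\mathbb R^n$, $\sigma>0$ and $\nu>0$. Set $k=1$.

**Step 1.** Start a new cycle if $k=1$, if the current cycle has reached its maximal length, or if $I(x_k,\nu)\not\subset I$. To do so, set $I=\{0\}\cup I(x_k,2\nu)$ and $s=\lceil|I|^{1/3}\rceil$.

* If $s^2\le k$, the cycle is *regular*. Evaluate $J_i=\nabla g_i(x_k)$ for $i\in I$ and set $N=s^2$. The maximal length is $s$ iterations.
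* Otherwise set $J_i=0$ for $i\in I$ and $N=k$. The maximal length is one iteration.

**Step 2.** Choose $B_k$ and set $u_1=0$. For $t=1,\dots,N$, let $v_t$ solve the quadratic program
$$\min_{v,z}\ z+\tfrac12\|v\|_k^2+\tfrac t4\|v-u_t\|_k^2\quad\text{s.t.}\quad\tilde\ell_i(u_t)+J_i^T(v-u_t)\le z,\ \ i\in I.\tag{5}$$
Its multipliers $w_i\ge0$ sum to one. Draw one index $i$ with probability $w_i$ and set
$$u_{t+1}=v_t-\tfrac2{t+2}B_k^{-1}\big(\nabla g_i(x_k)-J_i\big).$$

**Step 3.** With $W=\sum_{t=1}^N(t+1)$, set
$$d_k=\frac1W\sum_{t=1}^N(t+1)v_t,\qquad P_k=-\max_{i\in I}\tilde\ell_i(d_k).$$

**Step 4.** If $P_k\ge\frac12\|d_k\|_k^2+k^{-2}$, try $\alpha=1,\frac12,\dots,2^{-k}$ in turn. For the first $\alpha$ such that $x_k+\alpha d_k$ is acceptable to $x_k$ with margin $\alpha P_k/4$, set $x_{k+1}=x_k+\alpha d_k$ and $D_k=\alpha P_k/4$.

**Step 5.** If no point was accepted, set $x_{k+1}=x_k$ and $D_k=0$. Increase $k$ by one and go to Step 1.

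Subproblem (5) is always solvable, so no restoration phase is needed. Let $\mathbb E_k$ denote expectation over the draws of iteration $k$, given the past and $B_k$. The key fact is that the error of Step 2 depends only on how outdated the $J_i$ are, and not on the size of the gradients.

**Lemma 3.1.** *Put $e_i=\nabla g_i(x_k)-J_i$ and $\eta_k^2=\max_{i\in I}e_i^TB_k^{-1}e_i$. If $|\tilde\ell_i(u_t)-\ell_i(u_t)|\le\zeta$ for all $i$ and $t$, then*
$$\mathbb E_k[-q_k(d_k)]\ge\tfrac12\theta_k-2\zeta-18\eta_k^2/N.$$

*Proof.* Let $d^*$ minimize $q_k$. Fix $t$, and put $\rho=t/2$, $r=\|v_t-u_t\|_k$ and $\bar e=\sum w_ie_i$. The function
$$\Psi(v)=\sum_{i\in I}w_i\big[\tilde\ell_i(u_t)+J_i^T(v-u_t)\big]+\tfrac12\|v\|_k^2+\tfrac\rho2\|v-u_t\|_k^2$$
is quadratic and is minimized at $v_t$. Hence
$$\Psi(d^*)=\Psi(v_t)+\tfrac{1+\rho}2\|v_t-d^*\|_k^2.$$
The $i$-th bracket differs from $\ell_i(v)-e_i^T(v-u_t)$ by at most $\zeta$. At $v_t$, complementarity makes the weighted mean of the brackets equal to their maximum. Therefore
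$$\Psi(v_t)\ge q_k(v_t)-\zeta-\eta_kr+\tfrac\rho2r^2,$$
$$\Psi(d^*)\le-\theta_k+\zeta+\eta_kr+\bar e^T(v_t-d^*)+\tfrac\rho2\|u_t-d^*\|_k^2.$$
Taking the expectation over the $t$-th draw gives
$$\tfrac{1+\rho}2\,\mathbb E\|u_{t+1}-d^*\|_k^2\le\tfrac{1+\rho}2\|v_t-d^*\|_k^2-\bar e^T(v_t-d^*)+\frac{\eta_k^2}{2(1+\rho)}.$$
We combine these four relations and use $2\eta_kr-\frac\rho2r^2\le2\eta_k^2/\rho$. This yields
$$q_k(v_t)+\theta_k\le2\zeta+\Big(\frac4t+\frac1{t+2}\Big)\eta_k^2+\frac t4\|u_t-d^*\|_k^2-\frac{t+2}4\,\mathbb E\|u_{t+1}-d^*\|_k^2.$$

Multiply by $t+1$, apply $\mathbb E_k$ and sum over $t$. The distance terms telescope to at most $\frac12\|d^*\|_k^2$, which is at most $\theta_k$ by strong convexity. Convexity of $q_k$ now gives
$$\mathbb E_kq_k(d_k)+\theta_k\le2\zeta+(9N\eta_k^2+\theta_k)/W.$$
The claim follows from $W\ge\max\{2,N^2/2\}$. ∎

## 4. Global convergence and complexity

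**Assumptions.** The set and the positive constants below are deterministic.

**A1.** All points at which the algorithm evaluates a function lie in a convex set $S$. On $S$, the gradients of $f,c_1,\dots,c_m$ have norm at most $G$ and are $L$-Lipschitz.

**A2.** $a\|d\|^2\le d^TB_kd\le b\|d\|^2$ for all $d$ and $k$.

**A3.** $h(x_1)\le\Delta$, and $f(x_j)-f(x_k)\le\Delta$ for all feasible iterates $x_j,x_k$.

A1 and A3 hold if the data are $C^2$ and the sample points lie in a fixed bounded set, as assumed in [19]. For the complexity theorem only, we also need the following.

**A4.** For every $x\in S$ there is a unit vector $v$ with $\nabla c_i(x)^Tv\ge\mu$ for all $i\in I(x,\mu)$.

Let $M\ge1$ satisfy $|I(x,2\nu)|\le M$ on $S$. The choice $M=m$ is always valid. In this section $C$ denotes constants that depend only on $L,G,a,b,\Delta,\sigma,\nu$, and on $\mu$ when A4 is assumed. They do not depend on $n$, $m$ or $M$.

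By A1, at every point where $\tilde\ell_i$ is evaluated in iteration $k$,
$$|\tilde\ell_i-\ell_i|\le\zeta_k:=L/(2k^3).$$
Define
$$\bar P=\frac{2G^2}a+L,\qquad\bar\alpha=\min\Big\{1,\frac a{4L},\frac\nu{2\bar P}\Big\},\qquad k_0=\big\lceil\max\{L,\log_2(1/\bar\alpha)\}\big\rceil.$$

**Lemma 4.1.** *Assume A1 and A2, and suppose that the search in Step 4 is started. Then $P_k\le\bar P$, $\|d_k\|^2\le2P_k/a$, and at most $k_0+1$ points are tried. If $k\ge k_0$, a point is accepted and $D_k\ge\bar\alpha P_k/8$.*

*Proof.* The entry condition of Step 4 gives $\|d_k\|^2\le2P_k/a$. Since $\ell(d)\ge-G\|d\|$,
$$P_k\le G\sqrt{2P_k/a}+L/2\le P_k/2+G^2/a+L/2.$$
Thus $P_k\le\bar P$ and $G\|d_k\|\le\bar P$.

Let $k\ge k_0$ and $0<\alpha\le\bar\alpha$. Then $\zeta_k\le k^{-2}/2\le P_k/2$, so $\ell(d_k)\le-P_k/2$. For $i\in I$, using $g_i(x_k)\le0$, we get
$$g_i(x_k+\alpha d_k)\le\alpha\ell(d_k)+\tfrac L2\alpha^2\|d_k\|^2\le-\alpha P_k/4.$$
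For $i\notin I$ we have $g_i(x_k)<-\nu$, so
$$g_i(x_k+\alpha d_k)\le-\nu+\alpha\bar P\le-\alpha P_k/4.$$
By Lemma 2.1, the search stops no later than at the first trial value $\alpha\le\bar\alpha$. That value is at least $\max\{\bar\alpha/2,2^{-k_0}\}$. For $k<k_0$, at most $k+1$ points are tried by construction. ∎

**Lemma 4.2.** *Under A1–A3, every run satisfies $\sum_kD_k\le C$ and $\sum_k\|x_{k+1}-x_k\|^2\le C$.*

*Proof.* The sequence $h(x_k)$ is nonincreasing, so the steps accepted by the first alternative in (4) contribute at most $\Delta$ to $\sum D_k$. At most one other step starts from an infeasible point, and it contributes at most $\bar P$. The remaining steps join feasible points and each reduces $f$ by at least $D_k$, so they contribute at most $\Delta$. Finally, Lemma 4.1 gives $\|x_{k+1}-x_k\|^2\le8D_k/a$. ∎

**Lemma 4.3.** *Under A1–A3,*
$$\sum_{k=K}^{2K-1}\mathbb E\theta_k\le C\quad\text{for all }K\ge1,\qquad\text{and}\qquad\sum_{k=1}^\infty\mathbb E\theta_k<\infty.$$

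*Proof.* We always have $\theta_k\le G^2/(2a)$, which covers $k<k_0$. Let $k\ge k_0$, and write $N_k$ for the current value of $N$. Whether or not the search is started, Lemma 4.1 gives
$$-q_k(d_k)\le P_k-\tfrac12\|d_k\|_k^2+\zeta_k\le8D_k/\bar\alpha+k^{-2}+\zeta_k.$$
By Lemma 3.1,
$$\theta_k\le\frac{16}{\bar\alpha}\,\mathbb E_kD_k+\frac5{k^2}+\frac{36\eta_k^2}{N_k}.\tag{6}$$
The expectations of the first two terms have sum at most $C$.

Consider a regular cycle starting at iteration $j$, and let $V$ be the sum of $\|x_{k+1}-x_k\|^2$ over that cycle. At each of its iterations,
$$\eta_k^2\le L^2\|x_k-x_j\|^2/a\le L^2sV/a.$$
The cycle has at most $s$ iterations and $N_k=s^2$, so it contributes at most $L^2V/a$ to $\sum\eta_k^2/N_k$. By Lemma 4.2, all regular cycles together contribute at most $C$.

At every other iteration, $\eta_k^2/N_k\le G^2/(ak)$ and $k<\lceil(M+1)^{1/3}\rceil^2$. Summing (6) proves both claims. ∎

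Minimax duality for $q_k$ provides weights $w_i\ge0$ with $\sum_{i=0}^mw_i=1$, vanishing outside $I$, such that
$$\theta_k=-\sum_i w_ig_i(x_k)+\tfrac12y^TB_k^{-1}y,\qquad y=\sum_i w_i\nabla g_i(x_k).$$
Hence, with all functions evaluated at $x_k$,
$$\sigma w_0h+\sum_{i\ge1}w_i(c_i+h)+\frac1{2b}\Big\|w_0\nabla f-\sum_{i\ge1}w_i\nabla c_i\Big\|^2\le\theta_k.\tag{7}$$
Every term on the left is nonnegative.

**Theorem 4.4.** *Assume A1–A3. Almost surely, every accumulation point $x^*$ of $\{x_k\}$ has the following property. If some $v$ satisfies*
$$\nabla c_i(x^*)^Tv>0\quad\text{for all }i\text{ with }c_i(x^*)=-h(x^*),\tag{8}$$
*then $x^*$ is a KKT point of $(P)$.*

*Proof.* By Lemma 4.3, $\theta_k\to0$ almost surely. Fix such a run, and pass to a subsequence along which $x_k\to x^*$ and the weights in (7) converge. In the limit, every term on the left of (7) vanishes.

If $w_0=0$, a convex combination of the gradients in (8) is zero, which is impossible. So $w_0>0$. Then $h(x^*)=0$, and $\lambda_i=w_i/w_0$ are KKT multipliers. ∎

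Condition (8) is the extended Mangasarian–Fromovitz condition. It is implied by the qualification in [19], whose index set contains every $i$ with $c_i(x^*)\le0$.

**Lemma 4.5.** *Under A1, A2 and A4, $\min\{1,\|d(x_k)\|^2\}\le C\theta_k$.*

*Proof.* It suffices to treat $\theta=\theta_k$ below a small constant. Take $v$ from A4 at $x_k$. By (7), the constraints outside $I(x_k,\mu)$ have total weight at most $\theta/\mu$. Hence
$$\sqrt{2b\theta}\ge v^T\Big(\sum_{i\ge1}w_i\nabla c_i-w_0\nabla f\Big)\ge\mu-(\mu+G)(w_0+\theta/\mu).$$
For small $\theta$ this gives $w_0\ge\mu/(2\mu+2G)$. Put $\lambda_i=w_i/w_0$ and $R=\nabla f-\sum\lambda_i\nabla c_i$. By (7), each of $h$, $\lambda^Tc$ and $\|R\|^2$ is at most $C\theta$.

For small $\theta$ we have $h(1+G/\mu)\le\mu$, and then $(h/\mu)v$ is feasible for (1). The solution $d=d(x_k)$ is also feasible, so $\nabla f^Td\ge R^Td-\lambda^Tc$. Comparing objective values gives
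$$\tfrac12\|d\|^2-\|R\|\,\|d\|-\lambda^Tc\le Gh/\mu+h^2/(2\mu^2).$$
Thus $\|d\|^2\le C\theta$. ∎

**Theorem 4.6.** *Assume A1–A4, and let $K\ge1$ and $0<\varepsilon\le1$.*

1. *In every run, the first $K$ iterations use at most $CK\min\{K,M^{2/3}\}$ gradient and value calls.*
2. *If $\hat k$ is drawn independently and uniformly from $\{K,\dots,2K-1\}$, then*
$$\mathbb P\big(\|d(x_{\hat k})\|>\varepsilon\big)\le\frac C{K\varepsilon^2}.$$

*In particular, a point satisfying (2) is obtained with probability at least $3/4$ in $C\varepsilon^{-2}\min\{M^{2/3},\varepsilon^{-2}\}$ calls. Moreover, $\sum_k\min\{1,\|d(x_k)\|^2\}<\infty$ almost surely.*

*Proof.* Let $\bar N=\min\{K,\lceil(M+1)^{1/3}\rceil^2\}$. For $k\le K$ we have $N_k\le\bar N$. By Lemma 4.1, Steps 2–4 use at most $2\bar N+k_0+2$ calls per iteration.

A regular cycle starting by iteration $K$ has $s^2\le\bar N\le K$, and its Step 1 costs at most $s^3$ calls. The cycles that complete $s$ iterations by iteration $K$ cost at most $\bar NK$ in total. The last cycle costs at most $s^3\le\bar NK$.

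Any other regular cycle ends because some $c_i+h$ has fallen from above $2\nu$ to at most $\nu$. This function is $2G$-Lipschitz on $S$. With $V$ as in Lemma 4.3, it follows that $\nu^2\le4G^2sV$, so
$$s^3\le(4G^2/\nu^2)\,s^4V\le C\bar NKV.$$
Summing over these cycles with Lemma 4.2 proves part 1.

Part 2 follows from Lemmas 4.3 and 4.5 and Markov's inequality. Taking $K=\lceil4C\varepsilon^{-2}\rceil$ gives the call bound. The last assertion follows from the same two lemmas. ∎

## 5. Some worst-case examples

We now show that (3) is optimal. The construction uses maxima of hidden coordinates [15], together with chains and random embeddings [1].

The new feature is that the same constraints are reused. One block of variables hides $s^3$ directions behind $s^3$ constraints with gradients of size $s$, and passing it lowers the objective by $O(s)$. A move of length $O(s)$, which costs another $O(s)$ in the objective, then turns these gradients toward new hidden directions with bounded curvature. Each unit of decrease therefore needs about $s^2$ gradients.

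### The functions

Fix nondecreasing $C^2$ functions $\phi:\mathbb R\to[0,1]$ and $\tau:\mathbb R\to[-7,7]$. We require $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$. We also require $\tau(t)=t$ for $|t|\le6$ and $\tau'(t)=0$ for $|t|\ge8$.

Let $\Phi(r)=(1-4r)_+^2$ for $r\ge0$. If $r$ is the squared distance to a closed convex set, then $\|\nabla r\|^2=4r$ and $\nabla r$ is 2-Lipschitz. So $\Phi\circ r$ has an $O(1)$-Lipschitz gradient, and
$$\|\nabla(\Phi\circ r)\|^2=256\,r\,\Phi(r)\le64\,\Phi(r).\tag{9}$$

Let $s,T\ge1$ be integers and put $\xi=1/(4s)$. The variable $Z=(u,y)$ has coordinates $u_e$ and $y_{eji}$, where $1\le e\le T$, $1\le j\le s$ and $1\le i\le s^2$. We call $e$ a *block* and $(e,j)$ a *group*. Put $v=u/s$ and $v_{T+1}=0$, and define
$$r_{ej}=\sum_i(1/s-y_{eji})_+^2,\qquad\gamma_{ej}=\Phi(r_{ej}),\qquad\Gamma_{ej}=\Phi(r_{e1}+\dots+r_{ej}),\qquad\Gamma_{e0}=1,$$
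$$\kappa_e=\phi\Big(\frac3s\sum_j\gamma_{ej}\Big),\qquad A_{eji}=4(\Gamma_{e,j-1}-\Gamma_{ej})-2-s^2\tau(y_{eji}/s).$$
Block $e$ is switched on by $\psi_e=\Phi(\operatorname{dist}^2(v,W_e))$, where
$$W_e=\{v\in\mathbb R^T:\ v_l\ge6\ (l\le e-2),\ \ v_{e-1}\ge4,\ \ v_e\le4\}.$$
For $e=1$ the condition on $v_{e-1}$ is omitted. Two facts follow directly from these definitions.

**(W1)** If $e\ne e'$ have the same parity, then $\psi_e$ and $\psi_{e'}$ have disjoint supports.

**(W2)** If $v_l\le3$, then $\partial\psi_e/\partial u_l=0$ for all $e$, and $\psi_e$ vanishes nearby for $e>l$.

Finally, with $\mathbf 1$ the all-ones vector, set
$$\Pi=\big(1+\|(-\xi\mathbf 1-Z)_+\|^2\big)^{1/2},$$
$$H=\Pi-5\sum_{e,j}\gamma_{ej}-s\sum_e\big(\kappa_e+\phi(v_{e+1})\big)\big(7+\tau(v_e)\big).$$
Our family $\{F_\iota\}$ consists of the $2s^3+1$ functions
$$F_0=H,\qquad F_{\pi ji}=H+\sum_{e\equiv\pi\ (\mathrm{mod}\ 2)}\psi_eA_{eji}\qquad(\pi=0,1).$$

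**Lemma 5.1.** *There is an absolute constant $C_1\ge1$ such that every $\nabla F_\iota$ is $C_1$-Lipschitz and has norm at most $C_1(\sqrt{Ts}+s)$. Also $F_\iota(0)\le3$ and $F_0\ge3-C_1Ts$.*

*Proof.* All functions involved have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere. Up to absolute constants, (9) and the chain rule give the following bounds.

| function | value | gradient | Hessian |
|---|---|---|---|
| $\gamma_{ej},\ \Gamma_{ej}$ | $1$ | $1$ | $1$ |
| $\kappa_e$ | $1$ | $s^{-1/2}$ | $s^{-1}$ |
| $\psi_e,\ \phi(v_e),\ \tau(v_e)$ | $1$ | $s^{-1}$ | $s^{-2}$ |
| $A_{eji}$ | $s^2$ | $s$ | $1$ |

The gradient and Hessian of $\Pi$ are $O(1)$. The $\gamma_{ej}$ depend on disjoint sets of variables. Each term of the last sum in $H$, including the factor $s$, has gradient $O(\sqrt s)$ and Hessian $O(1)$, and each variable occurs in at most two such terms. Hence $H$ has gradient $O(\sqrt{Ts})$ and Hessian $O(1)$.

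Each product $\psi_eA_{eji}$ has gradient $O(s)$ and Hessian $O(1)$. By (W1), at most one of them contributes to $F_{\pi ji}$ at any point. Finally, $H(0)=1$, $A_{eji}(0)\le2$ and $H\ge1-33Ts$. ∎

**Lemma 5.2.** *Let $\delta=10^{-5}$. Suppose that weights $\lambda_\iota\ge0$ with sum one satisfy*
$$\Big\|\sum_\iota\lambda_\iota\nabla F_\iota(Z)\Big\|\le\delta,\qquad\max_\iota F_\iota(Z)-\sum_\iota\lambda_\iota F_\iota(Z)\le\delta.\tag{10}$$
*Then $u_e>4s$ for every $e$.*

*Proof.* Write $\lambda_{eji}$ for the weight of $F_{\pi ji}$ with $\pi\equiv e$, and put $\bar A_e=\sum_{j,i}\lambda_{eji}A_{eji}$. With the weights held fixed,
$$\bar F:=\sum_\iota\lambda_\iota F_\iota=H+\sum_e\psi_e\bar A_e.$$

*(a) No cancellation.* Let $\partial=\partial/\partial y_{eji}$. Since $\Phi$ is convex and nonincreasing, $0\le\partial\Gamma_{el}\le\partial\gamma_{ej}$ for all $l$. Also $\partial\kappa_e\ge0$ and $\partial\Pi\le0$. Hence
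$$-\partial\bar F\ge|\partial\Pi|+\partial\gamma_{ej}+s\psi_e\lambda_{eji}\tau'(y_{eji}/s),$$
and the three terms on the right are nonnegative.

If $u_e<0$, then (W2) gives $-\partial\bar F/\partial u_e\ge|\partial\Pi/\partial u_e|$. If $u_e\ge0$, then $\partial\Pi/\partial u_e=0$. Thus (10) implies $\|\nabla\Pi\|\le\delta$. Using (9), we obtain
$$\|(-\xi\mathbf 1-Z)_+\|\le2\delta,\qquad256\sum_{e,j}r_{ej}\gamma_{ej}\le\delta^2,\qquad\sum_{e,j,i}\big(s\psi_e\lambda_{eji}\tau'(y_{eji}/s)\big)^2\le\delta^2.\tag{11}$$
In particular, every coordinate of $Z$ is at least $-1$.

*(b) At most one group per block is selected.* Call a group *full* if $r_{ej}\le1/8$. By (11), the $r_{ej}$ of the full groups sum to at most $\delta^2/64$, and every other group has $\gamma_{ej}\le\delta^2/32$.

Let $j_e$ be the first group of block $e$ that is not full, with $j_e=\infty$ if there is none. Then $\Gamma_{ej}\ge1-\delta^2/8$ for $j<j_e$, and $\Gamma_{ej}\le\delta^2/32$ for $j\ge j_e$. Consequently
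$$4(\Gamma_{e,j-1}-\Gamma_{ej})-2\in\begin{cases}[3/2,\,2]&\text{if }j=j_e,\\ [-2,\,-1]&\text{if }j\ne j_e.\end{cases}\tag{12}$$

*(c) The coupling terms are small.* By (12),
$$(A_{eji})_+\le\tfrac94\mathbf 1_{\{j=j_e\}}+s(-\xi-y_{eji})_+.$$
For fixed $e$, the vector of these positive parts therefore has norm at most $3s$. If $A_{eji}>0$, then $-1\le y_{eji}/s<2$, so $\tau'(y_{eji}/s)=1$. The Cauchy–Schwarz inequality and (11) now give $\psi_e\bar A_e\le3\delta$.

At most two of the $\psi_e$ are nonzero, and $F_0=H$. So (10) yields
$$0\le\max_\iota F_\iota-H\le\delta+\sum_e\psi_e\bar A_e\le7\delta.\tag{13}$$
It follows that $\psi_e|\bar A_e|\le4\delta$ for each $e$. Since $|\bar A_e|\le9s^2$, inequality (9) gives
$$|\bar A_e|\,\|\nabla_u\psi_e\|\le\frac8s\sqrt{\psi_e|\bar A_e|}\,\sqrt{|\bar A_e|}\le48\sqrt\delta.$$
Hence $\|\nabla_uH\|\le\delta+96\sqrt\delta<1$. On the other hand,
$$\partial H/\partial u_e\le-\big(\kappa_e+\phi(v_{e+1})\big)\tau'(v_e),$$
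and $v_e\ge-1$. We conclude that
$$\kappa_e=1\ \text{ or }\ v_{e+1}\ge2\quad\Longrightarrow\quad v_e>6.\tag{14}$$

*(d) Conclusion.* Suppose that $e$ is the first index with $v_e\le4$. By (14), $v\in W_e$, so $\psi_e=1$. Again by (14), $\kappa_e<1$, so $j_e$ is finite. Some $i$ has $y_{ej_ei}<1/s$, and (12) gives $A_{ej_ei}\ge1/2$. By (W1), the corresponding function $F_\iota$ is at least $H+1/2$. This contradicts (13). ∎

### What a gradient reveals

We keep a set of *disclosed* coordinates, initially empty, and a current block $e$, initially $1$. They are updated by three rules.

1. A gradient call for $F_{\pi ji}$ discloses $y_{eji}$.
2. Once more than half of a group is disclosed, the whole group is disclosed.
3. Once more than $s/3$ groups of block $e$ are wholly disclosed, the rest of the block and $u_e$ are disclosed, and $e$ increases by one.

Each block consumes more than $s^3/6$ calls. So $u_T$ remains undisclosed after at most $Ts^3/6$ gradient calls.

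**Lemma 5.3.** *Suppose that, before a gradient call, all undisclosed coordinates of $Z$ have absolute value less than $\xi$. Then the requested gradient $\nabla F_\iota(Z)$ is supported on the coordinates that are disclosed after the call.*

*Proof.* Near $Z$, the function $\Pi$ does not depend on undisclosed coordinates. A group that is not wholly disclosed has
$$r\ge\frac{s^2}2\Big(\frac3{4s}\Big)^2>\frac14.$$
So its $\gamma$, and every $\Gamma$ involving it, vanishes near $Z$.

It follows that $\kappa_l=0$ near $Z$ for $l\ge e$. Also $\phi(v_l)=0$ near $Z$ for $l\ge e$. By (W2), the functions $\psi_l$ have zero derivative in the undisclosed coordinates and vanish near $Z$ for $l>e$. The only remaining dependence on an undisclosed coordinate is through $\tau(y_{eji}/s)$, when $\iota=(\pi,j,i)$. ∎

### The lower bound

Let $\mathcal P(n,M)$ be the class of problems $(P)$ in $n$ variables with $M$ constraints such that:

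* A1 and A4 hold with $S=\mathbb R^n$, $L=\mu=1$ and $G=2$;
* the origin is feasible, and $f\ge f(0)-1$ on the feasible set.

**Theorem 5.4.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $M\ge3$, $0<\varepsilon\le\varepsilon_0$ and $Q\in\mathbb N$, and let $n$ be sufficiently large in terms of $M,\varepsilon,Q$. Consider a randomized method that makes at most $Q$ calls and whose query points and output have norm at most $Q$. Suppose that it makes at most*
$$c\,\varepsilon^{-2}\min\{M^{2/3},\varepsilon^{-2}\}$$
*constraint gradient calls. Then, for some problem in $\mathcal P(n+1,M)$, its output satisfies (2) with probability less than $1/2$.*

*Proof.* Put $C_0=4C_1$ and $\beta=6C_0\varepsilon/\delta$, and choose $\varepsilon_0$ so that $\beta\le1$. Let
$$s=\Big\lfloor\min\Big\{\Big(\frac{M-1}2\Big)^{1/3},\frac1\beta\Big\}\Big\rfloor,\qquad T=\Big\lfloor\frac1{\beta^2s}\Big\rfloor.$$
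Then $s,T\ge1$ and $Ts^3/6\ge s^2/(12\beta^2)$. For a small absolute $c$, this is at least the allowed number of gradient calls.

*The problems.* Let $U$ be an $n\times(T+Ts^3)$ matrix with singular values in $[1/2,2]$. Put
$$\hat F_\iota(x)=\frac{\beta^2}{C_0}\big(F_\iota(U^Tx/\beta)-3\big),$$
and consider
$$\min_{x,z}\ z\quad\text{s.t.}\quad z-\hat F_\iota(x)\ge0\ \text{ for all }\iota.$$
Repeat the constraint $\iota=0$ to obtain exactly $M$ constraints. By Lemma 5.1, each $\nabla\hat F_\iota$ is 1-Lipschitz and has norm at most 1. Moreover $\hat F_\iota(0)\le0$ and $\hat F_0\ge-1$. The $z$-direction verifies A4, so the problem lies in $\mathcal P(n+1,M)$.

*Points satisfying (2).* Suppose that the SQP step $(d_x,d_z)$ at $(x,z)$ has norm at most $\varepsilon$. Its multipliers sum to $1+d_z\ge1/2$. After normalizing them to sum one, we get $\|\sum\lambda_\iota\nabla\hat F_\iota(x)\|\le2\varepsilon$.

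Every linearization $\hat F_\iota(x)+\nabla\hat F_\iota(x)^Td_x$ is at most $z+d_z$, with equality when $\lambda_\iota>0$. So at $x'=x+d_x$,
$$\Big\|\sum\lambda_\iota\nabla\hat F_\iota(x')\Big\|\le3\varepsilon,\qquad\max_\iota\hat F_\iota(x')-\sum\lambda_\iota\hat F_\iota(x')\le\varepsilon^2.$$
By the choice of $\beta$, the point $U^Tx'/\beta$ satisfies (10). Since $\|U^Td_x\|/\beta\le1$, Lemma 5.2 shows that
$$\text{the coordinate }u_T\text{ of }U^Tx/\beta\text{ exceeds }3.\tag{15}$$

*Hiding the coordinates.* Now let $U$ have independent $N(0,1/n)$ entries, and fix the random seed of the method. Run the method against a modified oracle, which returns true values but omits from $U\nabla F_\iota$ the columns still undisclosed after the call. If the method would exceed one of its limits, stop it with output $0$. By adding value calls, we may assume that there are exactly $Q$ calls.

Let $x^1,\dots,x^Q$ be the $x$-parts of the queries, and let $x^{Q+1}$ be that of the output. Choose orthonormal vectors $o_1,o_2,\dots$ successively, so that $x^t\in\operatorname{span}\{o_1,\dots,o_t\}$.

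Let $\mathcal G_t$ be generated by $U^To_1,\dots,U^To_t$ and the columns disclosed in the first $t$ calls. It determines the first $t$ answers. It therefore determines $x^{t+1}$, $o_{t+1}$ and the indices to be disclosed next.

By induction on $t$, conditionally on $\mathcal G_t$, the projections of the undisclosed columns onto $\{o_1,\dots,o_t\}^\perp$ are independent centered isotropic Gaussians with variance $1/n$ per coordinate. Indeed, each call exposes only one further coordinate of each projection and some whole columns, all selected by the past.

Thus, for every column $U_l$,
$$\mathbb E\big[(U_l^To_t)^2;\ l\text{ is undisclosed before call }t\big]\le1/n.$$
The Cauchy–Schwarz and Markov inequalities give
$$\mathbb P\big(l\text{ is undisclosed before call }t,\ |U_l^Tx^t|\ge\beta\xi\big)\le\frac{tQ^2}{n\beta^2\xi^2}.$$
Take the union over all $l$ and all $t\le Q+1$, treating the output as call $Q+1$. Its probability tends to zero as $n\to\infty$, uniformly over methods and seeds.

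Outside this union, Lemma 5.3 shows that the modified and true oracles give the same run. In that run $u_T$ is never disclosed, so the output violates (15).

Finally, $U^TU$ tends to the identity in probability, so the singular value condition holds with probability tending to one. Averaging over the seed, we obtain an admissible $U$ for which the method succeeds with probability less than $1/2$. ∎

On $\mathcal P(n,M)$, Algorithm B started at the origin satisfies A3 with $\Delta=1$. Take the matrices $B_k$ to be the identity and $\sigma=\nu=1$. By Lemma 4.1 and Theorem 4.6, its query radius and number of calls over $O(\varepsilon^{-2})$ iterations are bounded independently of $n$. It is therefore among the methods covered by Theorem 5.4. For these methods, the dimension-free randomized complexity of reaching (2) on this class is
$$\Theta\big(\varepsilon^{-2}\min\{M^{2/3},\varepsilon^{-2}\}\big).$$
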